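# Pseudo-inputs cannot match the spectral variational bound for Gaussian DPPs in dimension at least two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a determinantal point process (DPP) can be bounded from below using either $m$ eigenvalues of its kernel or, as Bardenet and Titsias showed, $m$ freely placed pseudo-inputs. We ask how tight the second bound can be for a Gaussian kernel with a Gaussian base measure on $\mathbb R^d$. The spectral bound misses the log likelihood by $\lambda_m^{2+o(1)}$, where $\lambda_m$ is the $m$-th eigenvalue. For $d=1$, pseudo-inputs attain this rate. Our main result is that for $d\ge2$ and large $m$, every set of $m$ pseudo-inputs misses by at least $\lambda_m^{2-c}$. The constant $c>0$ is not explicit, and depends only on $d$ and on an upper bound for the width of the kernel relative to the base measure. The loss is thus exponential in $m^{1/d}$, and making up for it takes a constant factor more pseudo-inputs. In the plane, for sufficiently narrow kernels, a construction from hexagonal lattices shows that a factor $1.11$ is asymptotically enough.

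## 1 Introduction

Determinantal point processes are models for repulsive point patterns [1]. Their likelihood involves the determinant of an operator $I+\mathcal L$, which is usually intractable. Affandi et al. [2] bracket this determinant using the $m$ largest eigenvalues of $\mathcal L$. Bardenet and Titsias [3], building on sparse Gaussian processes [4], replace the eigenvalues with $m$ pseudo-inputs. They learn the kernel by maximizing the resulting lower bound on the likelihood, over both the parameters and the pseudo-inputs. We call the error of this lower bound the *variational gap*.

Existing results suggest that pseudo-inputs are nearly as good as eigenvalues. Volume sampling brings the width of the bracket within a factor $m+1$ of the spectral width [5, 6], which matters little when the eigenvalues decay fast. In the other direction, the best lower bound on the variational gap that we know of is due to Burt, Rasmussen and van der Wilk [5, Section 6]. It is stated for Gaussian process regression, and says that the gap is at least that of the spectral bound. It therefore does not separate the two methods.

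We separate them for the model used in both experiments of [3], a Gaussian kernel with a Gaussian base measure. In every dimension $d\ge2$, the best variational gap exceeds the spectral one by a factor exponential in $m^{1/d}$. Nothing is assumed about the pseudo-inputs, which may cluster or lie arbitrarily far away. The result cannot be read off the spectrum: we give a planar kernel with the same eigenvalues and no loss in the exponent.

The obstruction is related to the fact that a ball does not tile space. Fuglede [7] linked commuting extensions of partial derivatives to orthogonal bases of exponentials. Balls have no such basis [7, 8], nor even a Riesz basis of exponentials [9, 10]. Huang [11] uses facts of this kind to obtain constant-factor lower bounds for stable polynomial sampling and positive cubature on certain convex bodies. Commuting extensions also appear in cubature [12]. These results require exactness, positive weights or uniform stability, and a small variational gap does not directly provide any of them. We build a commuting extension modulo errors of small rank, and show that it grows slowly enough for a tiling argument to apply. That last argument is in the spirit of the weak tilings of Lev and Matolcsi [13].

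Section 2 states the lower bound and Section 3 proves it. Section 4 transfers it to finite DPPs. Section 5 constructs good pseudo-inputs and can be read without Section 3. Section 6 discusses what remains open.

## 2 Gaussian DPPs

### 2.1 Definition and likelihood bounds

We take the kernel and the base measure on $\mathbb R^d$ to be
$$L(x,y)=\exp\Big(-\sum_{i=1}^d\frac{(x_i-y_i)^2}{2\sigma_i^2}\Big),\qquad \mu'(x)=\kappa\prod_{i=1}^d\mathcal N(x_i\mid0,\rho_i^2).$$
Let $\mathcal L$ be the associated integral operator on $L^2(\mu)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For a finite set $Z\subset\mathbb R^d$, let $\mathcal Q_Z$ be the operator with kernel $L(x,Z)L(Z,Z)^{-1}L(Z,y)$. Proposition 2 of [3] gives
$$\log\det(I+\mathcal Q_Z)\le\log\det(I+\mathcal L)\le\log\det(I+\mathcal Q_Z)+\operatorname{tr}(\mathcal L-\mathcal Q_Z).$$
Variational inference uses the second inequality. Its error per realization, and the best error achievable with $m$ pseudo-inputs, are
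$$G(Z)=\log\det(I+\mathcal Q_Z)+\operatorname{tr}(\mathcal L-\mathcal Q_Z)-\log\det(I+\mathcal L),\qquad G_m=\inf_{|Z|\le m}G(Z).$$
The error of the corresponding spectral bound [2] is
$$G_m^{\rm sp}=\sum_{k>m}\big(\lambda_k-\log(1+\lambda_k)\big).$$

Define $w_i>0$ by $2\sinh(w_i/2)=\sigma_i/\rho_i$, so that $w_i\le\sigma_i/\rho_i$. The eigenvalues of $\mathcal L$ are $\lambda_1e^{-w\cdot j}$ for $j\in\mathbb N_0^d$ (Appendix A). Comparing with the volume of a simplex gives
$$\frac{r^d}{d!\prod_iw_i}\le\#\{j:w\cdot j\le r\}\le\frac{(r+\sum_iw_i)^d}{d!\prod_iw_i}.\tag{1}$$
Throughout, we write
$$n=\log(\lambda_1/\lambda_m)\sim\Big(d!\,m\prod_iw_i\Big)^{1/d}.$$
This number does not depend on $\kappa$. For fixed parameters, (1) gives $\sum_{k>m}\lambda_k^2=O(m\lambda_m^2)$, and so $G_m^{\rm sp}=\lambda_m^{2+o(1)}$.

### 2.2 A lower bound on the variational gap

**Theorem 1.** *Let $d\ge2$, $\Gamma>0$ and $\eta\in(0,1)$. There is a constant $c=c(d,\Gamma,\eta)\in(0,1)$ with the following property. Fix any widths with $\sigma_i\le\Gamma\rho_i$ for all $i$. Then, for all sufficiently large $m$ and all $\kappa$ such that $\lambda_m\le e^{-\eta n}$,*
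$$G_m\ge e^{cn}\lambda_m^2.$$

The condition on $\kappa$ lets it grow with $m$ until a fraction $(1-\eta)^d$ of the first $m$ eigenvalues exceed one. The theorem thus covers the regime where $m$ is a constant multiple, larger than one, of the expected size of a realization.

For fixed $\kappa$, the condition holds with $\eta=1/2$ once $m$ is large. Since $(2-c)(1+c)^{1/d}<2$, we obtain for large $m$
$$G_m\ge\lambda_1^c\lambda_m^{2-c},\qquad \frac{G_m}{G_m^{\rm sp}}\ge e^{(c-o(1))n},\qquad G_{\lfloor(1+c)m\rfloor}>G_m^{\rm sp}.\tag{2}$$

We first express the gap as a trace. Let $\mathcal H$ be the complex reproducing kernel Hilbert space of $L$, and let $\iota:\mathcal H\to L^2(\mu)$ be the inclusion. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto
$$\mathcal J=\{f\in\mathcal H:f|_Z=0\}.$$
Then $\mathcal L=\iota\iota^*$, and the residual $R=\mathcal L-\mathcal Q_Z$ equals $\iota\Pi\iota^*$. Write $K=\mathcal L(I+\mathcal L)^{-1}$.

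**Lemma 2.1.** *For any trace-class kernel, $\frac12\operatorname{tr}(KR)\le G(Z)\le\operatorname{tr}(KR)$.*

*Proof.* Let $h(x)=x/(1+x)$. Differentiating $\log\det(I+\mathcal Q_Z+tR)$ in $t$ gives
$$G(Z)=\int_0^1\operatorname{tr}\big[h(\mathcal Q_Z+tR)R\big]\,dt.$$
We have $t\mathcal L\preceq\mathcal Q_Z+tR\preceq\mathcal L$, and $h$ is operator monotone. Hence $tK\preceq h(t\mathcal L)\preceq h(\mathcal Q_Z+tR)\preceq K$. ∎

Since $\mathcal J$ has codimension at most $m$, the lemma gives $G_m\ge\frac12\sum_{k>m}\lambda_k^2/(1+\lambda_k)$. This is the baseline $\lambda_m^{2+o(1)}$ that Theorem 1 improves.

## 3 Proving the lower bound using approximate translations

In phase space, the first $m$ eigenfunctions fill a ball, and multiplication by a plane wave is a translation. Multiplying and then interpolating on $Z$ gives a commuting family of operators. If $G(Z)$ is too small, these operators can only translate, or jump by at least the diameter of a slice of the ball. We show that this is impossible when $d\ge2$.

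### 3.1 Setting

Suppose Theorem 1 fails. For each integer $k\ge2$, there are then widths for which its conclusion with $c=1/k$ fails for infinitely many $m$. Choosing $m$ large for each $k$, we obtain a sequence of models and sets $Z$, with $|Z|\le m$, along which
$$w_i\le\Gamma,\qquad n\to\infty,\qquad\log m=o(n),\qquad\lambda_m\le e^{-\eta n},\qquad G(Z)\le e^{o(n)}\lambda_m^2.\tag{3}$$
All limits in this section refer to this sequence, and inequalities hold far enough along it.

Rescale the coordinates as in Appendix A, and multiply all functions by $\sqrt{\mu'}$. This identifies $L^2(\mu)$ with $L^2(\mathbb R^d)$ and preserves zeros. The eigenfunctions become the Hermite functions $\psi_j$. With $N\psi_j=(w\cdot j)\psi_j$, we have
$$\mathcal L=\lambda_me^{n-N},\qquad\|f\|_{\mathcal H}=\|\mathcal L^{-1/2}f\|.$$
Let $V(r)$ be the range of the spectral projection $1_{N\le r}$, and put $P_\delta=1_{N\le(1-\delta)n}$. By (1), uniformly in $b\in[0,1]$,
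$$\dim V(bn)=(b^d+o(1))m.\tag{4}$$

For $\zeta\in\mathbb R^d$, let $U_\zeta$ be multiplication by $\exp\big(\mathrm i\sum_i\sqrt{n/w_i}\,\zeta_ix_i\big)$. A *multiplier* is a function $g=\int U_\zeta\,d\nu(\zeta)$, where $\nu$ is a compactly supported complex measure. Appendix A shows that multipliers map $V(n)$ into $\mathcal H$. It also gives a constant $C=C(d,\Gamma)\ge1$ such that
$$\|e^{N/2}U_\zeta f\|\le e^{r/2+C|\zeta|n}\|f\|\qquad(f\in V(r),\ r\le n,\ |\zeta|\le1).\tag{5}$$

We use an exponential version of the "small norm plus small rank" calculus for Toeplitz sequences [14]. A sequence of bounded operators is:

- *moderate* if it is the sum of one of norm at most $e^{o(n)}$ and one of rank $o(m)$;
- *negligible* if it is the sum of one of norm at most $e^{-an}$, for some fixed $a>0$, and one of rank $o(m)$.

Moderate sequences form an algebra, in which the negligible ones form a two-sided ideal. We write $A\simeq A'$ when $A-A'$ is negligible.

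### 3.2 From pseudo-inputs to commuting operators

**Lemma 3.1.** *There are a projection $P=1_{N\le n-o(n)}$ and a linear map $g\mapsto T[g]=PT[g]P$ from multipliers to operators, with $T[1]=P$, such that the following hold.*

*(a) For all multipliers $g,g'$, the operator $T[g]T[g']-T[gg']$ has rank $o(m)$.*

*(b) Let $g=\int U_\zeta\,d\nu$, where $\nu$ is supported in $\{|\zeta|\le\varepsilon\}$, with $\varepsilon\le1$, and has total variation at most $e^{o(n)}$. For fixed $\delta\in(0,\eta]$, the operator $D=T[g]-PgP$ satisfies*
$$\|D\|\le e^{(C\varepsilon+o(1))n},\qquad\|P_\delta D\|+\|DP_\delta\|\le e^{(C\varepsilon-\delta/2+o(1))n}.$$

*Proof.* Put $S=e^{(N-n)/2}$ and $W=e^{\min(n-N,\,\eta n)/2}$. By (3),
$$K\succeq\tfrac12\min(\mathcal L,I)\succeq\tfrac12\lambda_mW^2.$$
Lemma 2.1 gives $\|K^{1/2}\iota\Pi\|_{\rm HS}^2\le2G(Z)$. Hence $\|Wf\|^2\le4G(Z)\lambda_m^{-2}\|Sf\|^2$ for all $f\in\mathcal J$. So there is $s=o(n)$, with $s\ge1$, such that $\|Wf\|\le e^s\|Sf\|$ on $\mathcal J$.

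Let $P$ be the projection onto $V=V(n-2s)$. On $V$ we have $S\preceq e^{-s}$ and $W\succeq e^s\ge2$. For $f\in\mathcal J$, therefore,
$$\|WPf\|\le\|Pf\|+e^s\|S(I-P)f\|\le\tfrac12\|WPf\|+e^s\|S(I-P)f\|.$$
The map $S(I-P)f\mapsto-WPf$, for $f\in\mathcal J$, is thus well defined and has norm at most $2e^s$. Extend it to an operator $B:L^2\to V$ of the same norm. On $\mathcal H$, define
$$\mathcal A=P+W^{-1}BS(I-P).$$
Then $\mathcal A$ is a projection onto $V$ that vanishes on $\mathcal J$. By (4), the codimension of $\mathcal J$ in $\ker\mathcal A$ is at most $m-\dim V=o(m)$. Set $T[g]=\mathcal AgP$.

For (a), write
$$T[g]T[g']-T[gg']=\mathcal Ag(\mathcal A-I)g'P.$$
The function $f'=(\mathcal A-I)g'Pf$ always lies in $\ker\mathcal A$, so it lies in $\mathcal J$ for $f$ in a subspace of codimension $o(m)$. For such $f$, the function $gf'$ belongs to $gV+gg'V\subset\mathcal H$ and vanishes on $Z$. Hence $\mathcal Agf'=0$.

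For (b), write $D=W^{-1}B(I-P)SgP$. By (5),
$$\|SgP\|\le e^{(C\varepsilon+o(1))n},\qquad\|SgP_\delta\|\le e^{(C\varepsilon-\delta/2+o(1))n}.$$
Also $\|B\|\le e^{o(n)}$, $\|W^{-1}P\|\le1$ and $\|W^{-1}P_\delta\|\le e^{-\delta n/2}$. The three bounds follow. ∎

Write $T_\zeta=T[U_\zeta]$. Lemma 3.1 allows these operators to be exponentially large, which could amplify the errors we want to discard. However, a step of length $\varepsilon$ can expand by more than a constant only $O(\varepsilon m)$ directions, and each by at most $e^{O(\varepsilon n)}$. The logarithm of the total expansion is quadratic in $\varepsilon$, so it vanishes under subdivision.

**Lemma 3.2.** *For each fixed $\zeta$, the sequence $T_\zeta$ is moderate.*

*Proof.* We may assume $\zeta\ne0$. For a finite-rank operator $A$ with singular values $s_p(A)$, let
$$\ell(A)=\sum_p\log^+s_p(A)=\max_{p\ge0}\log\|\wedge^pA\|.$$
The second expression shows that $\ell(AA')\le\ell(A)+\ell(A')$.

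Fix an integer $k$ so large that $\delta=4C|\zeta|/k\le\eta$. Lemma 3.1(b) gives $\|T_{\zeta/k}\|\le e^{\delta n}$ and $\|T_{\zeta/k}P_\delta\|\le2$. By (4), $P-P_\delta$ has rank at most $2d\delta m$, so at most that many singular values of $T_{\zeta/k}$ exceed $2$. Since $T_{\zeta/k}$ has rank at most $m$,
$$\ell(T_{\zeta/k}^k)\le k\big(2d\delta^2mn+m\log2\big)\le C'mn/k$$
far enough along the sequence, with $C'$ independent of $k$.

Thus at most $C'm/\sqrt k$ singular values of $T_{\zeta/k}^k$ exceed $e^{n/\sqrt k}$. By Lemma 3.1(a), $T_\zeta$ differs from $T_{\zeta/k}^k$ by rank $o(m)$. Letting $k\to\infty$ sufficiently slowly proves the claim. ∎

### 3.3 Localization in phase space

Write points of $\mathbb C^d$ as $z=u+\mathrm i\xi$, with position $u$ and frequency $\xi$. Let $\Omega$ be the open unit ball of $\mathbb C^d$. To each Borel set $E\subset\mathbb C^d$, Appendix B associates the coherent-state localization operator $0\preceq\chi_E\preceq I$. It is additive in $E$, and $\chi_{\mathbb C^d}=I$.

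For fixed sets, Appendix B proves the following. Here "small" means of norm at most $e^{-an}$ for some fixed $a>0$.

- **(L1)** $U_\zeta\chi_E=\chi_{E+\mathrm i\zeta}U_\zeta$.
- **(L2)** If $E$ is bounded and at positive distance from $F$, then $\chi_E\chi_F$ is small.
- **(L3)** Let $b>0$. If $\sup_E|z|^2<b$, then $\chi_E1_{N>bn}$ is small. If $\inf_E|z|^2>b$, then $\chi_E1_{N\le bn}$ is small.
- **(L4)** For every ball $X\subset\mathbb R^d$ and every $\varepsilon\in(0,1]$, there is a multiplier $g$ as in Lemma 3.1(b) such that $g-\chi_{X+\mathrm i\mathbb R^d}$ is small.

We first show that $T_\zeta$ acts as a translation inside $\Omega$.

**Lemma 3.3.** *If the closures of $E$ and $E+\mathrm i\zeta$ lie in $\Omega$, then*
$$T_\zeta\chi_E\simeq U_\zeta\chi_E\simeq\chi_{E+\mathrm i\zeta}T_\zeta.$$

*Proof.* By convexity, there is $\delta\in(0,\eta]$ such that all the sets $E+\mathrm it\zeta$, $0\le t\le1$, lie in $\{|z|^2\le1-2\delta\}$.

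Suppose first that $|\zeta|\le\delta/(4C)$, and put $E'=E+\mathrm i\zeta$. Using Lemmas 3.1(b) and 3.2 with (L1) and (L3),
$$T_\zeta\chi_E\simeq T_\zeta P_\delta\chi_E\simeq PU_\zeta P_\delta\chi_E\simeq P\chi_{E'}U_\zeta\simeq U_\zeta\chi_E,$$
$$\chi_{E'}T_\zeta\simeq\chi_{E'}P_\delta T_\zeta\simeq\chi_{E'}P_\delta U_\zeta P\simeq U_\zeta\chi_EP\simeq U_\zeta\chi_E.$$
In general, fix $k$ with $|\zeta|/k\le\delta/(4C)$. Write $T_\zeta\simeq T_{\zeta/k}^k$ and apply the first case $k$ times, using (L1) between steps. ∎

For $z=u+\mathrm i\xi$ and $z'=u'+\mathrm i\xi'$ in $\Omega$, put $v=\xi+\zeta-\xi'$. We call the pair $(z,z')$ *$\zeta$-admissible* if
$$u=u'\quad\text{and}\quad\Big(v=0\ \text{ or }\ |v|\ge2\sqrt{1-|u|^2}\Big).$$

**Lemma 3.4.** *Let the closures of $E$ and $F$ lie in $\Omega$. If no pair in $\overline E\times\overline F$ is $\zeta$-admissible, then $\chi_FT_\zeta\chi_E\simeq0$.*

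*Proof.* By compactness and additivity, it is enough to treat Borel subsets $E,F$ of sufficiently small neighbourhoods of $z,z'$, where $(z,z')$ is a given non-admissible pair.

*Case 1: $u\ne u'$.* Fix $\delta\in(0,\eta]$ with $E,F\subset\{|z|^2\le1-2\delta\}$. Take $g$ from (L4), with $\varepsilon=\delta/(4C)$ and with $X$ the ball of radius $|u-u'|/2$ around $u$. By (L2), $g\chi_E\simeq\chi_E$ and $\chi_Fg\simeq0$.

By Lemma 3.1(a), $T[g]$ and $T_\zeta$ commute up to rank $o(m)$. Lemmas 3.1(b) and 3.2 then give
$$P_\delta gT_\zeta P_\delta\simeq P_\delta T[g]T_\zeta P_\delta\simeq P_\delta T_\zeta T[g]P_\delta\simeq P_\delta T_\zeta gP_\delta.$$
Multiply the two ends by $\chi_F$ on the left and by $\chi_E$ on the right. By (L3),
$$0\simeq\chi_FgT_\zeta\chi_E\simeq\chi_FT_\zeta g\chi_E\simeq\chi_FT_\zeta\chi_E.$$

*Case 2: $u=u'$ and $0<|v|<2\sqrt{1-|u|^2}$.* Put $\zeta_1=v/2-\xi$ and $\zeta_2=\zeta-\zeta_1$. The points
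$$z+\mathrm i\zeta_1=u+\mathrm iv/2,\qquad z'-\mathrm i\zeta_2=u-\mathrm iv/2$$
both lie in $\Omega$. So Lemma 3.3 applies on both sides:
$$\chi_FT_\zeta\chi_E\simeq(\chi_FT_{\zeta_2})(T_{\zeta_1}\chi_E)\simeq\chi_FU_\zeta\chi_E=\chi_F\chi_{E+\mathrm i\zeta}U_\zeta.$$
Since $v\ne0$, this is negligible by (L2). ∎

### 3.4 Proof of Theorem 1

Since $d\ge2$, there are unit vectors $e,e'\in\mathbb R^d$ with $|e-e'|=1/2$. Set
$$t=10^{-4},\qquad E=\{|z|\le t\},\qquad\zeta=(1+2t)e,\qquad\zeta'=(1+2t)e'.$$
Fix $\delta>0$ with $4d\delta<(t^2/2)^d$, and let $\Omega_\delta=\{|z|^2\le1-\delta\}$. Let $F$ and $F'$ be the sets of points of $\Omega_\delta$ at distance less than $1/20$ from $-\mathrm ie$ and $-\mathrm ie'$, respectively. By Lemma 3.1(a) and (L3),
$$\chi_E^2\simeq(\chi_ET_{-\zeta'})\,T_{\zeta'-\zeta}\,(T_\zeta\chi_E).\tag{6}$$
We examine the three factors.

*The right factor.* Let $(z,z')$ be $\zeta$-admissible, with $z\in E$. Since $|\xi+\zeta|>1$, we cannot have $v=0$. Hence
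$$|e-\xi'|\ge2\sqrt{1-t^2}-3t\ge2-5t.$$
The parallelogram law gives $|e+\xi'|^2\le20t$, so $|z'+\mathrm ie|^2\le20t+t^2<1/400$. By Lemma 3.4, $\chi_{\Omega_\delta\setminus F}T_\zeta\chi_E\simeq0$. By (L3), we also have $\chi_{\Omega_\delta^c}P_{2\delta}\simeq0$. Therefore
$$T_\zeta\chi_E\simeq\chi_FT_\zeta\chi_E+A_1,\qquad A_1=\chi_{\Omega_\delta^c}(P-P_{2\delta})T_\zeta\chi_E.$$
The operator $A_1$ is moderate, and by (4) its rank is at most $(2d\delta+o(1))m$.

*The left factor.* A pair is $(-\zeta')$-admissible exactly when the reversed pair is $\zeta'$-admissible. The same argument gives
$$\chi_ET_{-\zeta'}\simeq\chi_ET_{-\zeta'}\chi_{F'}+A_2,$$
with $A_2$ moderate and of rank at most $(2d\delta+o(1))m$.

*The middle factor.* For $z\in\overline F$ and $z'\in\overline{F'}$, the vector $v=\xi+\zeta'-\zeta-\xi'$ is within $1/10$ of $(2+2t)(e'-e)$. So $0.9\le|v|\le1.2$, whereas $2\sqrt{1-|u|^2}>1.9$. No such pair is $(\zeta'-\zeta)$-admissible, and Lemma 3.4 gives $\chi_{F'}T_{\zeta'-\zeta}\chi_F\simeq0$.

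Substituting into (6), we find that $\chi_E^2$ is within $o(1)$ in norm of an operator of rank at most $(4d\delta+o(1))m$. On the other hand, (L3) applied to $E^c$ shows that $\chi_E^2$ is within $o(1)$ of the identity on $V(t^2n/2)$. This space has dimension $((t^2/2)^d+o(1))m$, which contradicts the choice of $\delta$. ∎

## 4 The case of finite DPPs

Draw items $x_1,\dots,x_M$ independently from $\mu/\kappa$, and consider the finite DPP with matrix $\mathbf L=(\kappa L(x_a,x_b)/M)_{a,b}$. Let $\widehat G(Z)$ be the variational gap in Proposition 1 of [3], and let $\widehat G_m^{\rm sp}$ be the spectral gap.

**Proposition 2.** *Fix the parameters, with $d\ge2$, and let $c$ be as in (2). For large $m$, with probability at least $1-\kappa^2/(M\lambda_m^2)$, every $Z\subset\mathbb R^d$ with $|Z|\le m$ satisfies $\widehat G(Z)\ge e^{cn/2}\,\widehat G_m^{\rm sp}$.*

*Proof.* For a finite signed measure $\nu$, define the operator $C_\nu=\int L(x,\cdot)\otimes L(x,\cdot)\,d\nu(x)$ on $\mathcal H$. Then $\operatorname{tr}(\mathcal LR)=\|C_\mu\Pi\|_{\rm HS}^2$. Since $\|\mathcal L\|\le\kappa$, Lemma 2.1 gives
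$$\frac{\|C_\mu\Pi\|_{\rm HS}^2}{2(1+\kappa)}\le G(Z)\le\|C_\mu\Pi\|_{\rm HS}^2.\tag{7}$$
The same holds for $\widehat G$, with $\mu$ replaced by $\hat\mu=\frac\kappa M\sum_a\delta_{x_a}$.

By independence, $\mathbb E\|C_{\hat\mu}-C_\mu\|_{\rm HS}^2\le\kappa^2/M$. So $\|C_{\hat\mu}-C_\mu\|_{\rm HS}\le\lambda_m$ with the stated probability. On this event, Theorem 1 and (7) give, for all $Z$ at once,
$$\widehat G(Z)\ge\frac{(e^{cn/2}-1)^2\lambda_m^2}{2(1+\kappa)}.$$
Finally, $2\widehat G_m^{\rm sp}$ is at most the squared Hilbert–Schmidt distance from $C_{\hat\mu}$ to the operators of rank $m$, which is $O(m\lambda_m^2)$. ∎

## 5 Examples

The parameters are now fixed and $m\to\infty$. If $\nu$ is supported on $Z$, then $C_\nu\Pi=0$. So (7) gives
$$G(Z)\le\|\mu-\nu\|_*^2:=\iint L(x,y)^2\,d(\mu-\nu)(x)\,d(\mu-\nu)(y).\tag{8}$$
The right side is the squared-kernel discrepancy of Gauthier and Suykens [15]. Good quadrature nodes are therefore good pseudo-inputs.

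### 5.1 Gauss–Hermite grids

Scaled Gauss–Hermite rules for Gaussian kernels are studied in [16]. They show that the condition $d\ge2$ in Theorem 1 is necessary.

**Proposition 3.** *For all $d$ and all parameters, $G_m\le\lambda_m^{2/(d!)^{1/d}-o(1)}$. In particular, $G_m=\lambda_m^{2+o(1)}$ when $d=1$.*

*Proof.* Use the coordinates of Appendix A, where $\psi_j=h_j\sqrt\varphi$ and $\varphi$ is the standard normal density. Take the tensor Gauss rule for $\varphi$ with $k_i=\lceil r/w_i\rceil$ nodes in coordinate $i$, and call its weights $\omega_z$. For $\nu=\sum_z\omega_z\,\frac{\mu'(z)}{\varphi(z)}\,\delta_z$, expanding $L$ in (8) gives
$$G(Z)\le\lambda_1^2\sum_{j,l}e^{-w\cdot(j+l)}\Big|\delta_{jl}-\sum_z\omega_zh_j(z)h_l(z)\Big|^2.\tag{9}$$
The terms with $w\cdot(j+l)<2r$ vanish by exactness of the rule.

For the other terms, Cramér's inequality $|\psi_j|\le1$ bounds the inner sum by $\sum_z\omega_z/\varphi(z)$. A one-dimensional Gauss rule with $k$ nodes never overestimates an even moment, and its nodes satisfy $z^2\le4k$. Hence
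$$\sum_z\omega_ze^{z^2/2}\le e^2\int e^{(1-1/k)x^2/2}\varphi(x)\,dx=e^2\sqrt k.$$
It follows that $G(Z)\le e^{-(2-o(1))r}$. With $\prod_ik_i\le m$, we can take $r\sim n/(d!)^{1/d}$. ∎

### 5.2 Lattices for narrow kernels

Bardenet and Titsias observed that their optimized pseudo-inputs form regular grids. For narrow kernels, lattices give an exponent close to $2$ in the plane. Let $\Delta_d$ be the largest density of a lattice packing of balls in $\mathbb R^d$.

**Proposition 4.** *For every $d$ and $\varepsilon>0$, there is $\Gamma>0$ such that, if $\sigma_i\le\Gamma\rho_i$ for all $i$, then $G_m\le\lambda_m^{2\Delta_d^{1/d}-\varepsilon}$ for large $m$.*

*Proof.* Rescale so that all $\sigma_i=1$. Then $\rho=\min_i\rho_i$ is large and $w_i\le1/\rho_i$. The norm $\|\nu\|_*$ is at most the total variation of $\nu$, and its square is a constant times $\int|\hat\nu(y)|^2e^{-|y|^2/4}dy$.

*Splitting the measure.* Write $\mu=\mu^\circ*\mathcal N(0,\rho I)$, where $\mu^\circ$ is Gaussian with variances $\rho_i^2-\rho$. Put $|x|_\rho^2=\sum_ix_i^2/\rho_i^2$. Fix an integer $J$, let $r\to\infty$, and set $r_b=br/J$. For $0\le b<J$, define
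$$X_b=\{r_b\le|x|_\rho<r_{b+1}\},\qquad\mu_b=(1_{X_b}\mu^\circ)*\mathcal N(0,\rho I).$$
The remainder $\mu-\sum_b\mu_b$ has mass at most $e^{-r^2/2+o(r^2)}$. Moreover,
$$|\hat\mu_b(y)|\le e^{-r_b^2/2+o(r^2)}e^{-\rho|y|^2/2}.$$

*Discretizing each piece.* Let $\Lambda_b^*$ be a densest lattice packing of balls of radius $p_b=(r^2-r_b^2)^{1/2}$. Let $\Lambda_b=\{x:x\cdot\Lambda_b^*\subset2\pi\mathbb Z\}$, and set
$$\nu_b=\operatorname{covol}(\Lambda_b)\sum_{z\in\Lambda_b}\mu_b'(z)\delta_z.$$
Poisson summation gives $\nu_b-\mu_b=\sum_{k\in\Lambda_b^*\setminus0}e^{\mathrm ik\cdot x}\mu_b$. A Gaussian integral bounds the norm of the $k$-th term by
$$\exp\Big(-\frac{r_b^2}2-\frac{|k|^2}{2(4+1/\rho)}+o(r^2)\Big).$$
Since $|k|\ge2p_b\to\infty$, summing gives $\|\nu_b-\mu_b\|_*\le e^{-(1-1/\rho)r^2/2+o(r^2)}$.

Discard the nodes of $\nu_b$ at Euclidean distance more than $r\sqrt\rho$ from $X_b$. Their mass is at most $e^{-r^2/2+o(r^2)}$. By (8), the set $Z$ of all remaining nodes satisfies
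$$G(Z)\le e^{-(1-1/\rho)r^2+o(r^2)}.$$

*Counting nodes.* The remaining nodes of $\nu_b$ satisfy $r_b-r/\sqrt\rho\le|x|_\rho\le r_{b+1}+r/\sqrt\rho$. Their density is the volume of a ball of radius $p_b$ divided by $(2\pi)^d\Delta_d$. The total count is therefore a Riemann sum for the volume of a ball of radius $r$ in $\mathbb R^{2d}$, multiplied by $\prod_i\rho_i/((2\pi)^d\Delta_d)$. Given $\varepsilon'>0$, take $J$ and then $\rho$ large. For large $r$,
$$|Z|\le(1+\varepsilon')\frac{(r^2/2)^d\prod_i\rho_i}{d!\,\Delta_d}.$$
Choose $r$ so that the right side equals $m$. Then $r^2\ge(2-o(1))\,n\,(\Delta_d/(1+\varepsilon'))^{1/d}$, which proves the claim. ∎

In the plane, $\Delta_2=\pi/\sqrt{12}$, so $2\Delta_2^{1/2}>1.904$. For sufficiently narrow kernels and large $m$, the number of pseudo-inputs needed to match $G_m^{\rm sp}$ therefore lies between $(1+c)m$ and $1.11m$, where $c>0$ is an absolute constant.

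### 5.3 The same spectrum without the loss

On $[-1,1]^2$, take the product arcsine measure, with orthonormal Chebyshev polynomials $t_j$. The kernel $\lambda_1\sum_je^{-w(j_1+j_2)}t_j(x)t_j(y)$ has the same eigenvalues as an isotropic planar Gaussian model.

Take the uniform measure on the points $(\pi a/k,\pi b/k)$ of the torus with $a+b$ even. A nonconstant character $l\in\mathbb Z^2$ has nonzero mean only if $l_1\pm l_2\equiv0\pmod{2k}$, which forces $|l_1|+|l_2|\ge2k$. Applying the cosine to both coordinates gives a positive rule of degree $2k-1$ with $m=k^2/2+O(k)$ nodes. Rules of this type go back to Morrow and Patterson [17].

The $t_j$ are uniformly bounded, so the analogue of (9) gives $G(Z)\le e^{-(2-o(1))wk}=\lambda_m^{2-o(1)}$. No argument based only on eigenvalues can therefore prove Theorem 1.

## 6 Discussion

For Gaussian DPPs in dimension at least two, no optimization of the pseudo-inputs lets the variational bound of [3] converge at the spectral rate. The proof uses only the codimension of $\mathcal J$ and its stability under multiplication. It thus also applies when each pseudo-input carries all derivatives up to some order, with $m$ counting the features. The theorem concerns variational inference. The retrospective sampler of [3] depends instead on the width of the bracket, where the loss is at most a factor $m+1$.

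We have not determined the optimal exponent. Our constant $c$ comes from an argument by contradiction, and tracking it would give a very small value. Proposition 4 suggests a sharper question: for narrow kernels in the plane, does the optimal exponent tend to the hexagonal value $2\Delta_2^{1/2}$?

## Appendix A. Hermite functions

Rescale the coordinates so that $\sigma_i^2=2\sinh w_i$ and $\rho_i^2=\coth(w_i/2)$. Let $h_j$ be the orthonormal polynomials for the standard normal density $\varphi$, and let $\psi_j=h_j\sqrt\varphi$. Mehler's formula reads
$$L(x,y)\sqrt{\mu'(x)\mu'(y)}=\lambda_1\sum_je^{-w\cdot j}\psi_j(x)\psi_j(y),\qquad\lambda_1=\kappa\prod_i(1-e^{-w_i}).$$

In one variable, let $a\psi_j=\sqrt j\,\psi_{j-1}$, so that $x=a+a^*$ and $N=wa^*a$. The displacement operator
$$\mathcal D(\alpha)=e^{\alpha a^*-\bar\alpha a}=e^{-|\alpha|^2/2}e^{\alpha a^*}e^{-\bar\alpha a}$$
is unitary, and $U_\zeta=\mathcal D(\mathrm i\sqrt{n/w}\,\zeta)$. We have $e^{N/2}a^*=e^{w/2}a^*e^{N/2}$ and $ae^{N/2}=e^{w/2}e^{N/2}a$. On finite combinations of the $\psi_j$, these relations give
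$$e^{N/2}\mathcal D(\alpha)=e^{(e^w-1)|\alpha|^2/2}\,\mathcal D(e^{w/2}\alpha)\,e^{N/2}\,e^{(e^w-1)\bar\alpha a}.$$
In $d$ variables, $a_i$ preserves $V(r)$ and has norm at most $\sqrt{r/w_i}$ on it. For $f\in V(r)$ with $r\le n$, it follows that
$$\|e^{N/2}U_\zeta f\|\le\exp\Big(\frac r2+n\sum_i\frac{e^{w_i}-1}{w_i}\Big(|\zeta_i|+\frac{\zeta_i^2}2\Big)\Big)\|f\|.$$
This shows that multipliers map $V(n)$ into $\mathcal H$. Since $w_i\le\Gamma$, it also proves (5).

## Appendix B. Localization operators

We use the standard coherent states [18]. For $z\in\mathbb C^d$, put $\phi_z=\bigotimes_i\mathcal D(\sqrt{n/w_i}\,z_i)\psi_0$ and
$$\chi_E=\prod_i\frac n{\pi w_i}\int_E\langle\,\cdot\,,\phi_z\rangle\phi_z\,dz.$$
The identity $\chi_{\mathbb C^d}=I$ is the usual resolution of the identity. By (1) and (3), the prefactor is $O(m)=e^{o(n)}$.

**(L1)** The vector $U_\zeta\phi_z$ equals $\phi_{z+\mathrm i\zeta}$ up to a phase.

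**(L2)** Integrate over $E\times F$ the bound
$$|\langle\phi_z,\phi_{z'}\rangle|=\exp\Big(-\sum_i\frac{n|z_i-z_i'|^2}{2w_i}\Big)\le e^{-n|z-z'|^2/(2\Gamma)}.$$

**(L3)** The numbers $|\langle\phi_z,\psi_j\rangle|^2$ form a product of Poisson laws with means $n|z_i|^2/w_i$. Hence, for $|\tau|\le1$,
$$\langle e^{\tau N}\phi_z,\phi_z\rangle\le\exp\big(n|z|^2(\tau+C_\Gamma\tau^2)\big).$$
Apply Chernoff's bound with a small fixed $\tau$ of the appropriate sign, and integrate over $E$. In the second case of (L3), the bound has Gaussian decay in $z$, so $E$ may be unbounded.

**(L4)** Integrating out the frequency shows that $\chi_{X+\mathrm i\mathbb R^d}$ is multiplication by $1_{\widetilde X}*\varphi$, where $\widetilde X=\{(2\sqrt{n/w_i}\,u_i)_i:u\in X\}$. By Fourier inversion, this function equals $\int\theta(\zeta)U_\zeta\,d\zeta$, with $|\theta(\zeta)|\le O(m)\,e^{-n|\zeta|^2/(2\Gamma)}$. Restricting the integral to $|\zeta|\le\varepsilon$ gives $g$.

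## References

[1] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.

[2] R. H. Affandi, E. B. Fox, R. P. Adams and B. Taskar. Learning the parameters of determinantal point process kernels. *ICML*, 2014.

[3] R. Bardenet and M. K. Titsias. Inference for determinantal point processes without spectral knowledge. arXiv:1507.01154, 2015.

[4] M. K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

[5] D. R. Burt, C. E. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 2020.

[6] A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.

[7] B. Fuglede. Commuting self-adjoint partial differential operators and a group theoretic problem. *J. Funct. Anal.*, 1974.

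[8] A. Iosevich, N. Katz and S. Pedersen. Fourier bases and a distance problem of Erdős. *Math. Res. Lett.*, 1999.

[9] J. Ortega-Cerdà. There are no Riesz bases of exponentials in balls and triangles. arXiv:2609.18426, 2026.

[10] Z. Wan. Sets with no Riesz bases of exponentials. arXiv:2609.16674, 2026.

[11] X. Huang. Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, 2026.

[12] I. Degani, J. Schiff and D. J. Tannor. Commuting extensions and cubature formulae. *Numer. Math.*, 2005.

[13] N. Lev and M. Matolcsi. The Fuglede conjecture for convex domains is true in all dimensions. *Acta Math.*, 2022.

[14] C. Garoni and S. Serra-Capizzano. *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vol. I. Springer, 2017.

[15] B. Gauthier and J. A. K. Suykens. Optimal quadrature-sparsification for integral operator approximation. *SIAM J. Sci. Comput.*, 2018.

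[16] T. Karvonen, C. J. Oates and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.*, 2021.

[17] C. R. Morrow and T. N. L. Patterson. Construction of algebraic cubature rules using polynomial ideal theory. *SIAM J. Numer. Anal.*, 1978.

[18] G. B. Folland. *Harmonic Analysis in Phase Space*. Princeton University Press, 1989.
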